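\documentclass[conference]{ieeeconf}

\IEEEoverridecommandlockouts

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Speed and Acceleration Limits for PD Tracking on a Hyperboloid and a Curvature Correction that Removes Them}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A geometric proportional-derivative (PD) controller with feedforward is known to make a double-integrator agent track any target of bounded speed on the hyperboloid $\HH^n$. For $n\ge2$, we replace bounded speed by a necessary and sufficient condition. Given a smooth positive speed profile of infinite total length, let $\ell_j$ be the time taken to cover the $j$th unit of length. The controller tracks all targets with this profile if and only if $\sum_j\ell_j^3=\infty$. The same criterion holds on every Hadamard manifold of pinched negative curvature. For nondecreasing bounds $m(t)$ on speed and $b(t)$ on acceleration, the exact condition on $\HH^n$ is $\int^\infty dt/\min\{m^2,b\}=\infty$. In particular, either speed $O(\sqrt t)$ or acceleration $O(t)$ is enough, neither exponent can be raised, and in both cases the errors decay at the Euclidean exponential rate. Adding one curvature term to the controller gives this rate for every $C^2$ target on every Hadamard manifold, with a constant that depends only on the gains. We apply the results to leader-follower formations, where the uncorrected protocol can fail for a leader that accelerates uniformly along a geodesic.
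\end{abstract}

\section{Introduction}\label{sec:intro}

Many coordination tasks for multi-agent systems reduce to steering an agent until its position and velocity agree with those of a moving target. In Euclidean space, PD feedback with acceleration feedforward solves this problem for all targets at once, because the target disappears from the error equation. On a curved space it does not disappear, and convergence theorems usually restrict its motion.

Bullo and Murray \cite{bullo} introduced a general PD plus feedforward design on Riemannian manifolds. They proved exponential stability under boundedness hypotheses that include the reference velocity. Wu, Yi, and Rantzer \cite{wu} used curvature compensation to stabilize bounded references locally and exponentially. Welde and Kumar \cite{welde} obtained almost global tracking on homogeneous manifolds. Their error dynamics are autonomous, and they use a bound on the reference body velocity to deduce convergence in the tangent bundle. Kirchhoff and Berger \cite{kirchhoff} recently extended funnel control to Riemannian systems of relative degree one. Related multi-agent results concern tracking of point clouds \cite{ahn2023}, as well as flocking \cite{ahn2021,ahn2026} and rendezvous \cite{li2025} on the hyperboloid.

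The closest work is that of Shukla, Shaha, Rajeevsarathy, and Sen \cite{shukla}. Their controller, recalled in \eqref{eq:controller} below, has the form of \cite{bullo} and is built from the logarithm map and parallel transport. Using Barbalat's lemma, they show that it tracks every target of bounded speed on $\HH^n$ from every initial state. Their theorem gives no rate and does not say whether a restriction on the target is needed.

We show that a restriction is needed, and we determine it. The obstruction is geometric. When the agent copies the target's velocity, negative curvature makes the line of sight between them rotate. A fast target can turn the proportional force so quickly that the force averages out, and the agent then dissipates too little energy to arrive.

Our contributions, for $n\ge2$ and arbitrary positive gains, are the following:
\begin{itemize}
\item For every smooth positive speed profile, monotone or not, we decide whether the controller of \cite{shukla} tracks all targets with that profile (Theorem~\ref{thm:speed}). The criterion is independent of the gains and holds on all Hadamard manifolds of pinched negative curvature.

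\item For nondecreasing bounds on speed and acceleration, we give an integral test that is sufficient on these manifolds and necessary on $\HH^n$ (Theorem~\ref{thm:acc}). When the test holds and the speed grows at most polynomially, the errors decay at the Euclidean rate. This covers all targets considered in \cite{shukla} and all targets of bounded acceleration.

\item One additional term, which needs no further measurements, gives a global exponential estimate with a disturbance bound. The estimate is uniform over all $C^2$ targets and all Hadamard manifolds (Theorem~\ref{thm:corrected}).

\item For a leader moving along a geodesic of $\HH^n$ with nondecreasing speed, we find the exact condition under which followers with offsets off that geodesic converge under the formation protocol of \cite{shukla} (Corollary~\ref{cor:formation}).
\end{itemize}

Three of our tools have precedents. Series involving cubes of interval lengths appear in stability conditions for intermittently damped oscillators \cite{smith,pucci}. There the damping varies, whereas here it is constant and the restoring force rotates. Our angle estimate in Lemma~\ref{lem:diss} is a second-order analogue of total curvature estimates for simple pursuit \cite{abg}. The correction in Theorem~\ref{thm:corrected} is a Riemannian use of the composite error variable of Slotine and Li \cite{slotine}.

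Section~\ref{sec:prelim} collects the geometric estimates, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} proves the tracking theorems, which Section~\ref{sec:formation} applies to formations. Section~\ref{sec:examples} gives analytical examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries on Negatively Curved Spaces}\label{sec:prelim}

We refer to \cite{lee} for standard Riemannian geometry. Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$, that is, a complete, simply connected manifold of nonpositive sectional curvature. Any two points $x,y$ are joined by a unique geodesic. The logarithm $\log_xy$ and the parallel transport $P_x^y$ along that geodesic depend smoothly on $(x,y)$. We write $|\cdot|$ for the Riemannian norm and $D/dt$ for the covariant derivative.

\begin{assumption}\label{ass:pinch}
All sectional curvatures of $M$ lie in $[-1,-\delta^2]$ for some $\delta\in(0,1]$.
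\end{assumption}

The main example, with $\delta=1$, is
\[
\HH^n=\{x\in\mathbb{R}^{n,1}:\langle x,x\rangle=-1,\ x_0>0\},
\]
with the metric induced by $\langle x,y\rangle=-x_0y_0+\sum_{j\ge1}x_jy_j$.

\begin{definition}
A \emph{hypercycle} of width $\rho>0$ is the curve
\begin{equation}\label{eq:hypercycle}
\phi\mapsto(\cosh\rho\cosh\phi,\ \cosh\rho\sinh\phi,\ \sinh\rho)
\end{equation}
in a totally geodesic copy of $\HH^2$ in $\HH^n$. Its geodesic curvature is the constant $\tanh\rho$.
\end{definition}

The following consequence of Jacobi field comparison describes the motion of the line of sight. Put
\[
\tau(d)=\delta\tanh(\delta d/2).
\]

\begin{lemma}\label{lem:sight}
Let $x(t)\ne y(t)$ be $C^1$ curves in $M$ at distance $d(t)$. Set
\[
\ee=\tfrac1d\log_xy,\quad \bar\ee=P_x^y\ee,\quad w=P_y^x\dot y,\quad z=\dot x-w,
\]
and let $\perp$ denote the component orthogonal to $\ee$. Then $\dot d=-\langle\ee,z\rangle$ and
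\begin{equation}\label{eq:sight}
\frac{D\ee}{dt}=-Aw_\perp-Bz_\perp,\qquad
P_y^x\frac{D\bar\ee}{dt}=\bar Aw_\perp-\bar Bz_\perp,
\end{equation}
where $A,\bar A,B,\bar B$ are linear maps of $\ee^\perp$ depending smoothly on $(x,y)$. Under Assumption~\ref{ass:pinch}, for $\xi\perp\ee$,
\begin{gather}
\|A\|\le\tfrac d2,\qquad \|B-\tfrac1d\mathrm{Id}\|\le\tfrac d3,\qquad \|\bar B\|\le\tfrac1d,\label{eq:upper}\\
\langle A\xi,\xi\rangle,\ \langle\bar A\xi,\xi\rangle\ge\tau(d)|\xi|^2,\qquad \langle B\xi,\xi\rangle\ge0.\label{eq:lower}
\end{gather}
On $\HH^n$ these maps are the scalars $A=\bar A=\tanh(d/2)$, $B=\coth d$, and $\bar B=1/\sinh d$.
\end{lemma}

\begin{proof}
The formula for $\dot d$ is the first variation of length. Parametrize the geodesic from $x$ to $y$ by arclength $s\in[0,d]$, and identify its tangent spaces by parallel transport. The normal part of its variation in $t$ is the Jacobi field $J$ with $J(0)=w_\perp+z_\perp$ and $J(d)=w_\perp$. By symmetry of the connection, the derivatives in \eqref{eq:sight} are $J'(0)$ and $J'(d)$.

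For $\xi\perp\ee$, let $J_1$ and $J_2$ be the Jacobi fields with boundary values $(\xi,\xi)$ and $(\xi,0)$. Then \eqref{eq:sight} holds with
\begin{align*}
A\xi&=-J_1'(0),&\bar A\xi&=J_1'(d),\\
B\xi&=-J_2'(0),&\bar B\xi&=-J_2'(d).
\end{align*}
On $\HH^n$, solving $J''=J$ gives the stated scalars.

Under Assumption~\ref{ass:pinch}, a normal Jacobi field satisfies $|J''|\le|J|$, and $|J|''\ge\delta^2|J|$ wherever $J\ne0$. The maximum principle gives
\begin{align*}
|J_1(s)|&\le\frac{\cosh(\delta(s-d/2))}{\cosh(\delta d/2)}|\xi|\le|\xi|,\\
|J_2(s)|&\le(1-s/d)|\xi|,
\end{align*}
with equality at both endpoints. Comparing one-sided derivatives at the endpoints proves \eqref{eq:lower} and the bound on $\bar B$. The other two bounds follow by inserting these estimates into
\[
J'(0)=\frac{J(d)-J(0)}{d}-\int_0^d\Big(1-\frac sd\Big)J''(s)\,ds.\qedhere
\]
\end{proof}

\section{Target-tracking Problem Formulation}\label{sec:problem}

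A \emph{target} is a $C^2$ curve $x_\T:[0,\infty)\to M$, with velocity $v_\T$ and acceleration $a_\T=Dv_\T/dt$. The agent obeys
\begin{equation}\label{eq:agent}
\dot x=v,\qquad Dv/dt=u.
\end{equation}
Writing $w=P_{x_\T}^xv_\T$, we use the errors of \cite{shukla},
\[
\tx=\log_xx_\T,\qquad \tv=v-w,\qquad d=|\tx|.
\]
A controller \emph{tracks} the target if $d(t)+|\tv(t)|\to0$ from every initial state of the agent. The controller of \cite{shukla} is
\begin{equation}\label{eq:controller}
u_0=\frac{Dw}{dt}+k_p\tx-k_d\tv,\qquad k_p,k_d>0.
\end{equation}
With $u=u_0$, the closed loop is
\begin{equation}\label{eq:loop}
\dot x=w+\tv,\qquad \frac{D\tv}{dt}=k_p\tx-k_d\tv.
\end{equation}
We apply Lemma~\ref{lem:sight} with $y=x_\T$ and $z=\tv$. Its formula for $\dot d$ gives the energy identity of \cite{bullo,shukla}:
\begin{equation}\label{eq:energy}
V=\tfrac12k_pd^2+\tfrac12|\tv|^2,\qquad \dot V=-k_d|\tv|^2.
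\end{equation}
Since $|\dot V|\le2k_dV$ and $M$ is complete, a solution specified at any time $T\ge0$ extends to all of $[0,\infty)$.

The effect of curvature is measured by
\begin{equation}\label{eq:Delta}
\Delta:=\frac{D\tx}{dt}+\tv=-dAw_\perp-(dB-\mathrm{Id})\tv_\perp.
\end{equation}
This is a smooth function of $(x,v,x_\T,v_\T)$ that vanishes when $d=0$; at such points we set $w_\perp=0$. Under Assumption~\ref{ass:pinch},
\begin{equation}\label{eq:Deltabound}
|\Delta|\le\tfrac12d^2|w_\perp|+\tfrac13d^2|\tv|.
\end{equation}

In Euclidean space $\Delta=0$, and the error equation is linear with characteristic polynomial $s^2+k_ds+k_p$. Let $-\lambda$ be the largest real part of its roots. The \emph{Euclidean rate} is
\[
E(t)=\begin{cases}(1+t)e^{-\lambda t},&k_d^2=4k_p,\\ e^{-\lambda t},&\text{otherwise}.\end{cases}
\]
We also have $\Delta=0$ on $M$ when agent and target move on a common geodesic. So no better rate holds for all initial states, even for a target at rest.

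We ask which bounds on the target guarantee that \eqref{eq:controller} tracks it, and when the rate $E(t)$ is attained.

\section{Target-tracking Criteria and Algorithm}\label{sec:main}

\subsection{The Exact Speed Criterion}

A \emph{speed profile} is a smooth function $m:[0,\infty)\to(0,\infty)$. If $\int_0^\infty m\,dt=\infty$, define $t_j$ by $\int_0^{t_j}m\,dt=j$ and put $\ell_j=t_{j+1}-t_j$. Consider the condition
\begin{equation}\label{eq:cubic}
\sum_{j\ge0}\ell_j^3=\infty,
\end{equation}
which we regard as satisfied if $\int_0^\infty m\,dt<\infty$.

\begin{theorem}\label{thm:speed}
Let $M$ satisfy Assumption~\ref{ass:pinch}, let $m$ be a speed profile, and let the agent use \eqref{eq:controller}.
\begin{enumerate}[(i)]
\item If \eqref{eq:cubic} holds, every target with $|v_\T(t)|=O(m(t))$ is tracked.
\item If \eqref{eq:cubic} fails, then for every $R>0$ there are a smooth target with $|v_\T|\equiv m$ and an initial state for which $\liminf_{t\to\infty}d(t)\ge R$.
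\end{enumerate}
\end{theorem}

The main theorem of \cite{shukla} is part (i) with $M=\HH^n$ and constant $m$. We first estimate the energy lost on a time interval $I$. The length and total curvature of the target's path on $I$ are
\[
L(I)=\int_I|v_\T|\,dt,\qquad
\Theta(I)=\int_I\Big|\frac{D}{dt}\frac{v_\T}{|v_\T|}\Big|\,dt,
\]
with $\Theta(I)=\infty$ if $v_\T$ vanishes somewhere on $I$.

\begin{lemma}\label{lem:diss}
Under Assumption~\ref{ass:pinch}, consider a solution of \eqref{eq:loop}. There is $c\in(0,1)$, depending only on $k_p,k_d,\delta$ and an upper bound for $V(0)$, with the following property. If $I=[a,a+\ell]$, $0<\ell\le1$, and
\[
\min\{\sqrt{V(a)}\,L(I),\ \Theta(I)\}\le2,
\]
then $V(a+\ell)\le(1-c\ell^3)V(a)$.
\end{lemma}

\begin{proof}
All constants have the dependence stated in the lemma. Put $\eps=\sqrt{V(a)}$, so that $d+|\tv|\le C\eps$ on $I$.

\noindent\textbf{Variation of the position error:} We claim that
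\begin{equation}\label{eq:transverse}
\int_Id^2|w_\perp|\,dt\le C\eps.
\end{equation}
This is immediate if $\eps L(I)\le2$. Suppose that $\Theta(I)\le2$. Let $\hat v=v_\T/|v_\T|$, and let $\theta\in[0,\pi]$ be the angle between $\bar\ee$ and $\hat v$. Where $d>0$ and $0<\theta<\pi$, differentiate $\cos\theta=\langle\bar\ee,\hat v\rangle$. We have $|w_\perp|=|w|\sin\theta$ and $D\hat v/dt\perp\hat v$, so Lemma~\ref{lem:sight} gives
\[
\dot\theta\le-\tau(d)|w_\perp|+|\tv|/d+|D\hat v/dt|.
\]
Put $\Psi=d\cdot\theta$, with $\Psi=0$ when $d=0$. Since $|\dot d|\le|\tv|$,
\begin{equation}\label{eq:angle}
\dot\Psi\le-d\,\tau(d)|w_\perp|+(1+\pi)|\tv|+d\,|D\hat v/dt|.
\end{equation}

The function $\Psi$ is locally Lipschitz, because $(\xi,\hat v)\mapsto|\xi|\,\angle(\xi,\hat v)$ is. Almost everywhere on $\{\Psi=0\}$ we have $\dot\Psi=0$, and almost everywhere on $\{\Psi=\pi d\}$ we have $\dot\Psi=\pi\dot d$. On both sets $d\,|w_\perp|=0$. Thus \eqref{eq:angle} holds almost everywhere on $I$. Since $d$ is bounded, $\tau(d)\ge d/C$. Integrating \eqref{eq:angle} and using $0\le\Psi\le\pi d$ proves \eqref{eq:transverse}.

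By \eqref{eq:Delta}, \eqref{eq:Deltabound}, and \eqref{eq:transverse},
\begin{equation}\label{eq:variation}
\int_I|D\tx/dt|\,dt\le C_1\eps.
\end{equation}

\noindent\textbf{Dissipated energy:} Work in a parallel orthonormal frame along $x$, and put $Z^2=\int_I|\tv|^2dt$. Divide $I$ into $N$ equal parts of duration $h=\ell/N$. On one part, $I'=[a',a'+h]$, the variation of $\tx$ is at most $C_1\eps/N$. The function $\chi(t)=6(t-a')(a'+h-t)/h^3$ is a probability density on $I'$ that vanishes at the endpoints. By \eqref{eq:loop} and integration by parts,
\[
k_p\Big|\int_{I'}\chi\tx\,dt\Big|=\Big|\int_{I'}(k_d\chi-\dot\chi)\tv\,dt\Big|\le Ch^{-3/2}Z.
\]
Hence $d\le C_1\eps/N+Ch^{-3/2}Z$ on $I'$. At some $t_*\in I'$ we also have $|\tv(t_*)|\le h^{-1/2}Z$. Since $\dot V\ge-2k_dV$,
\[
e^{-k_d}\eps\le\sqrt{V(t_*)}\le\sqrt{k_p}\,C_1\eps/N+Ch^{-3/2}Z.
\]
Fix $N\ge2e^{k_d}\sqrt{k_p}\,C_1$. Then $Z^2\ge\ell^3\eps^2/C$, and \eqref{eq:energy} completes the proof.
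\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
\textbf{Sufficiency:} Suppose that $|v_\T|\le\Lambda m$. If $m$ is integrable, Lemma~\ref{lem:diss} applies to $[k,k+1]$ for all large $k$, and $V\to0$. Otherwise, fix an integer $N\ge1+\Lambda\sqrt{V(0)}$. Take a subinterval of $[t_j,t_{j+1}]$ of duration $\min\{\ell_j,1\}$ and divide it into $N$ equal parts. One part has $L\le\Lambda/N$, so
\[
V(t_{j+1})\le\big(1-cN^{-3}\min\{\ell_j,1\}^3\big)V(t_j).
\]
By \eqref{eq:cubic}, the product of these factors is zero. This proves (i).

\noindent\textbf{Construction of an evading target:} Suppose that $\sum\ell_j^3<\infty$. We let the target turn the line of sight toward $-\tv$, so that the proportional force keeps the velocity error small.

Work in the region where $R<d<3R$ and $\tv_\perp\ne0$. There we can write
\[
\tv=r(-\cos\beta\,\ee+\sin\beta\,\ff),
\]
where $r>0$, $0<\beta<\pi$, and $\ff\perp\ee$ is a unit vector. Put $c_0=\tau(R)/(2\pi)$ and $\omega=c_0m$, and prescribe
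\begin{equation}\label{eq:steer}
w_\perp=\omega\beta A^{-1}\ff,\qquad
w=w_\perp+\sqrt{m^2-|w_\perp|^2}\;\ee.
\end{equation}
By \eqref{eq:lower}, $A$ is invertible and $|w_\perp|\le m/2$. Thus \eqref{eq:loop} and $\dot x_\T=P_x^{x_\T}w$ form a smooth differential equation for $(x,x_\T,\tv)$, and its solutions have $|v_\T|=m$.

Let $F=k_pd$ and $F_1=3k_pR$, so that $F_1/3\le F\le F_1$. We have $D\tv/dt=F\ee-k_d\tv$ and $D\ee/dt=-\omega\beta\ff-B\tv_\perp$. Differentiating $r=|\tv|$ and $\cos\beta=-\langle\ee,\tv\rangle/r$ gives
\begin{align}
\dot r&=-F\cos\beta-k_dr\le F_1,\label{eq:r}\\
\dot\beta&=\frac Fr\sin\beta-\omega\beta-r\sin\beta\,\langle B\ff,\ff\rangle
\le\Big(\frac{F_1}{r}-\omega\Big)\beta.\label{eq:beta}
\end{align}
Since $\beta\cot\beta\le1$, the quantity $q=|\tv_\perp|=r\sin\beta$ satisfies
\begin{align}
\dot q&=-\big(k_d+\omega\beta\cot\beta+r\cos\beta\,\langle B\ff,\ff\rangle\big)q\notag\\
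&\ge-(k_d+\omega+r\|B\|)q.\label{eq:q}
\end{align}

Fix an integer $N\ge3/c_0$ and put $H_j=t_{j+1}-t_{j-N}$. For an index $j_0\ge N$ to be chosen, start at $T=t_{j_0}$ with
\[
d=2R,\qquad r=F_1\ell_{j_0},\qquad \beta=\pi/2,
\]
and take the maximal solution in the region.

\noindent\textbf{Smallness of the velocity error:} For $j\ge j_0$ and $t\in[t_j,t_{j+1}]$ in the interval of existence, we claim that
\begin{equation}\label{eq:claim}
r(t)>2F_1H_j\quad\Longrightarrow\quad\dot r(t)\le-F_1/6.
\end{equation}
If $j<j_0+N$, then \eqref{eq:r} gives $r(t)\le F_1\ell_{j_0}+F_1(t-T)\le2F_1H_j$, and there is nothing to prove. If $j\ge j_0+N$ and $r(t)>2F_1H_j$, then \eqref{eq:r} gives $r\ge F_1H_j$ on $[t_{j-N},t]$. On that interval $\int F_1/r\le1$, while $\int\omega\ge c_0N\ge3$. By \eqref{eq:beta}, $\beta(t)\le\pi e^{-2}<\pi/3$. The equality in \eqref{eq:r} now proves \eqref{eq:claim}.

Using \eqref{eq:claim} when $r>2F_1H_j$, and $\dot r\le F_1$ otherwise, we get
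\[
r^2\dot r+\tfrac16F_1r^2\le5F_1^3H_j^2\quad\text{on }[t_j,t_{j+1}].
\]
Also, $\ell_jH_j^2\le H_j^3\le(N+1)^2\sum_{i=j-N}^j\ell_i^3$. Integration gives
\begin{equation}\label{eq:tail}
r(t)^3+\int_T^tr^2\le C\sum_{j\ge j_0-N}\ell_j^3,
\end{equation}
with $C$ independent of $j_0$ and $t$.

\noindent\textbf{Failure of tracking:} By \eqref{eq:energy},
\[
k_p\big(d(t)^2-4R^2\big)=r(T)^2-r(t)^2-2k_d\int_T^tr^2.
\]
The right side of \eqref{eq:tail} tends to zero as $j_0\to\infty$. For large $j_0$, it follows that $|d-2R|\le R/2$ throughout the interval of existence. On bounded time intervals both velocities are bounded, and \eqref{eq:q} keeps $q$ away from zero. The solution therefore exists for all $t\ge T$.

Finally, prolong the target's path backward as a smooth regular curve of length $\int_0^Tm\,dt$, and traverse this part with speed $m$ on $[0,T]$. Solving \eqref{eq:loop} backward from $T$ gives the required initial state.
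\end{proof}

\subsection{Acceleration Bounds and the Convergence Rate}

A fast target with limited acceleration cannot turn quickly. The total curvature alternative in Lemma~\ref{lem:diss} therefore allows speeds that violate \eqref{eq:cubic}.

\begin{theorem}\label{thm:acc}
Let $M$ satisfy Assumption~\ref{ass:pinch}, and let the agent use \eqref{eq:controller}. Let $m,b:[0,\infty)\to(0,\infty]$ be nondecreasing, and put $G=\min\{m^2,b\}$. Call a target admissible if $|v_\T|\le m$ and $|a_\T|\le b$ at all times.
\begin{enumerate}[(i)]
\item If $\int_0^\infty dt/G=\infty$, every admissible target is tracked. If the target's speed is also bounded by a polynomial in $t$, every solution satisfies
\[
d(t)+|\tv(t)|=O(E(t)).
\]
\item If $\int_0^\infty dt/G<\infty$ and $M=\HH^n$, some smooth admissible target is not tracked.
\end{enumerate}
\end{theorem}

Taking $m\equiv\infty$ or $b\equiv\infty$ drops the corresponding constraint. Part (ii) rests on an explicit family of targets.

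\begin{proposition}\label{prop:hyper}
Let a target traverse a hypercycle in $\HH^n$ with smooth, positive, nondecreasing speed $s(t)$, where $\int_0^\infty s^{-2}dt<\infty$. For every $R>0$, some solution of \eqref{eq:loop} has $\liminf_{t\to\infty}d(t)\ge R$. If $n=2$, this occurs for a nonempty open set of initial states.
\end{proposition}

\begin{proof}
Solutions in a totally geodesic plane are solutions in $\HH^n$, so take $n=2$. Let $\kappa\in(0,1)$ be the curvature of the hypercycle. Write multiplication by $i$ for rotation through a right angle, oriented so that the target's unit tangent satisfies $D\hat v/dt=i\kappa s\hat v$.

\noindent\textbf{Equations in a moving frame:} Write
\[
w=se^{i\theta}\ee,\qquad \tv=\zeta\ee,
\]
with $\theta$ real and $\zeta$ complex. Put $q=\operatorname{Im}\zeta$, $\tau=\tanh(d/2)$, and $\mu=\kappa-\tau\sin\theta$. By Lemma~\ref{lem:sight}, the angular velocities of $\ee$ and $\bar\ee$ are $-\tau s\sin\theta-q\coth d$ and $\tau s\sin\theta-q/\sinh d$. Hence
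\begin{align*}
\dot\theta&=s\mu+q/\sinh d,\\
\dot\zeta&=k_pd-k_d\zeta+i(\tau s\sin\theta+q\coth d)\zeta.
\end{align*}
Define
\[
h=\frac1{\kappa s},\qquad \Phi=k_pd\,e^{i\theta},\qquad \xi=\zeta e^{i\theta}-ih\Phi.
\]
Using $\coth d+1/\sinh d=1/\tau$, we obtain
\begin{align}
\dot\xi&=(-k_d+i\kappa s+iq/\tau)\xi\notag\\
&\quad+(-k_d+iq/\tau)ih\Phi-i\dot h\Phi-ih\dot\Phi,\label{eq:xi}\\
\dot\mu&=-\dot\tau\sin\theta-\tau\cos\theta\,(s\mu+q/\sinh d).\label{eq:mu}
\end{align}

\noindent\textbf{A trapping estimate:} Choose $R_1>R$ with $\tanh(R_1/2)>\kappa$. Consider the region
\[
|d-R_1|<\epsilon_0,\quad|\mu|<\epsilon_0,\quad0<\theta<\pi/2,\quad|\tv|<1.
\]
Fix $\epsilon_0<R_1-R$ so small that, in this region, $\sin\theta=(\kappa-\mu)/\tau$ lies in a compact subset of $(0,1)$. Then $\theta$ stays away from $0$ and $\pi/2$, and $\tau\cos\theta\ge c_1>0$. In the region we also have
\[
|\dot\tau|\le|\tv|\le|\xi|+Ch,\qquad h|\dot\Phi|\le C(h+|\mu|).
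\]
So \eqref{eq:xi} and \eqref{eq:mu} give, almost everywhere,
\begin{align*}
\tfrac{d}{dt}|\xi|&\le-k_d|\xi|+C_1(h+|\dot h|+|\mu|),\\
\tfrac{d}{dt}|\mu|&\le-c_1s|\mu|+C_1(|\xi|+h).
\end{align*}
Put $Q=|\xi|+k_d|\mu|/(2C_1)$. Since $s\to\infty$, for large $T$ and $t\ge T$ we get
\[
\dot Q\le-\tfrac12k_dQ+C(h+|\dot h|).
\]
The function $h$ decreases to zero, so $\int_T^\infty|\dot h|=h(T)$. By Young's convolution inequality,
\begin{equation}\label{eq:Q}
\|Q\|_{\infty}+\|Q\|_{2}\le C\big(Q(T)+h(T)+\|h\|_{L^2(T,\infty)}\big).
\end{equation}
Here the norms of $Q$ are taken from $T$ to the first exit time, and $C$ is independent of both times.

Start at $T$ with $d=R_1$, $\mu=0$, and $\tv=0$. Then $Q(T)=k_pR_1h(T)$, so the right side of \eqref{eq:Q} tends to zero as $T\to\infty$. The same follows for $\|\mu\|_\infty$, $\|\tv\|_\infty$, and $\|\tv\|_2$, and then, by \eqref{eq:energy}, for $\|d-R_1\|_\infty$. For large $T$, the solution therefore never leaves the region. These estimates also apply to all sufficiently close states at time $T$. Their preimage under the flow from time $0$ is a nonempty open set.
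\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
\textbf{Decay over one time unit:} Assume that the integral diverges, so that $G$ is finite everywhere. We may assume $V(0)>0$. Put $\eps_k=\sqrt{V(k)}$, and divide $[k,k+1]$ into
\[
p=\Big\lceil\sqrt{(1+\eps_0)\,\eps_k\,G(k+1)}\,\Big\rceil
\]
equal intervals $I$. We check that Lemma~\ref{lem:diss} applies to each of them.

If $G(k+1)=m(k+1)^2$, then $\eps_kL(I)\le\eps_km(k+1)/p\le1$. Otherwise $G(k+1)=b(k+1)=:b_*$, and there are two cases. If $|v_\T|\ge b_*/p$ throughout $I$, then $\Theta(I)\le\int_I|a_\T|/|v_\T|\le1$. If not, then $|v_\T|\le2b_*/p$ throughout $I$, and $\eps_kL(I)\le2\eps_kb_*/p^2\le2$.

Consequently $V(k+1)\le(1-cp^{-3})^pV(k)\le e^{-c/p^2}V(k)$. With $G_k=\max\{G(k+1),k+1\}$ and a smaller $c\in(0,1)$, this gives
\begin{equation}\label{eq:recursion}
\eps_{k+1}\le\eps_k\exp\Big(-\frac{c}{1+\eps_kG_k}\Big).
\end{equation}

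\noindent\textbf{Convergence:} By Cauchy condensation, $\sum_i2^i/G(2^i)$ diverges. So does $\sum_i\min\{2^i/G(2^i),1\}$, and condensation again gives $\sum_k1/G_k=\infty$.

Let $S=\{k:\eps_kG_k\le1\}$. For $k\notin S$, \eqref{eq:recursion} implies $\eps_k-\eps_{k+1}\ge c/(4G_k)$. Hence $\sum_{k\notin S}1/G_k<\infty$, and
\[
\sum_{k\in S}\frac1{k+1}\ge\sum_{k\in S}\frac1{G_k}=\infty.
\]
Thus $S\cap[0,k)$ has at least $\sqrt k$ elements for infinitely many $k$; otherwise the $i$th element of $S$ would grow at least quadratically in $i$. Since $\eps_{k+1}\le e^{-c/2}\eps_k$ for $k\in S$,
\begin{equation}\label{eq:often}
\eps_k\le\eps_0e^{-c\sqrt k/2}\quad\text{for infinitely many }k.
\end{equation}
As $V$ is nonincreasing, it tends to zero.

\noindent\textbf{The Euclidean rate:} Suppose that $|v_\T|\le C(1+t)^\alpha$ with $\alpha\ge0$. In a parallel orthonormal frame along $x$, the vector $X=(\tx,\tv)$ satisfies
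\[
\dot X=\mathsf AX+(\Delta,0),\qquad
\mathsf A=\begin{pmatrix}0&-\mathrm{Id}\\k_p\mathrm{Id}&-k_d\mathrm{Id}\end{pmatrix},
\]
and $\|e^{\mathsf At}\|\le CE(t)$. Put $Y=(1+t)^\alpha X$. Since $X$ is bounded, \eqref{eq:Deltabound} gives $|\Delta|\le C|X||Y|$. Let $\mathsf P>0$ solve $\mathsf A^\top\mathsf P+\mathsf P\mathsf A=-\mathrm{Id}$. Then
\[
\frac{d}{dt}Y^\top\mathsf PY\le-\Big(1-\frac C{1+t}-C|Y|\Big)|Y|^2.
\]
By \eqref{eq:often}, $Y$ is arbitrarily small at arbitrarily late times. The last inequality then shows that $Y$ decays exponentially, so $|\Delta|\le Ce^{-c't}|X|$ for some $c'>0$. Variation of constants and $E(t-s)E(s)\le(1+s)E(t)$ give
\[
\frac{|X(t)|}{E(t)}\le C+C\int_0^t(1+s)e^{-c's}\frac{|X(s)|}{E(s)}\,ds.
\]
Gronwall's inequality bounds $|X|/E$, which proves (i).

\noindent\textbf{Necessity:} Suppose that the integral converges. Let
\[
h_0(t)=\max\{G(t)^{-1/2},(1+t)^{-1}\},
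\]
extended by $h_0(0)$ for $t<0$. Let $h_1$ be its convolution with a smooth probability density supported in $[0,1]$. Then $h_1$ is smooth and nonincreasing, $|\dot h_1|\le C$, and $h_0(t)\le h_1(t)\le h_0(t-1)$. In particular, $h_1\in L^2(0,\infty)$.

Traverse any hypercycle with speed $s=1/(\Lambda h_1)$. This target satisfies
\[
s\le\frac1{\Lambda h_0},\qquad
|a_\T|\le\dot s+s^2\le\Big(\frac C\Lambda+\frac1{\Lambda^2}\Big)h_0^{-2}.
\]
Since $h_0^{-2}\le G$, it is admissible for large $\Lambda$. By Proposition~\ref{prop:hyper}, it is not tracked.
\end{proof}

\subsection{A Controller for Arbitrary Targets}

The preceding limits hold for all gains, so tuning cannot remove them. We instead feed back the curvature term \eqref{eq:Delta}:
\begin{equation}\label{eq:corrected}
u=u_0+\lambda\Delta.
\end{equation}
This law is smooth and intrinsic, and it equals \eqref{eq:controller} in Euclidean space. On $\HH^n$, the extra term is given by
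\[
\Delta=-d\tanh(d/2)\,w_\perp-(d\coth d-1)\,\tv_\perp.
\]

\begin{theorem}\label{thm:corrected}
Let $M$ be any Hadamard manifold and $x_\T$ any $C^2$ target. Suppose that $Dv/dt=u+\eta$, where $u$ is given by \eqref{eq:corrected} and the disturbance satisfies $|\eta|\in L^1_{\mathrm{loc}}[0,\infty)$. Then solutions exist for all $t\ge0$, and
\begin{align}
d(t)+|\tv(t)|&\le C\,E(t)\big(d(0)+|\tv(0)|\big)\notag\\
&\quad+C\int_0^tE(t-s)|\eta(s)|\,ds,\label{eq:uniform}
\end{align}
where $C$ depends only on $k_p$ and $k_d$.
\end{theorem}

\begin{proof}
Put $\sigma=\tv-\lambda\tx$ and $k_0=k_p-\lambda(k_d-\lambda)$. The terms in $D\tx/dt$ cancel from $D\sigma/dt$. Together with the formula for $\dot d$, this gives
\begin{align*}
D\sigma/dt&=k_0\tx-(k_d-\lambda)\sigma+\eta,\\
\tfrac12\tfrac{d}{dt}|\tx|^2&=-\lambda|\tx|^2-\langle\tx,\sigma\rangle.
\end{align*}

If $k_d^2<4k_p$, then $\lambda=k_d/2$ and $k_0>0$. The function $W=(k_0d^2+|\sigma|^2)^{1/2}$ satisfies $\dot W\le-\lambda W+|\eta|$ almost everywhere, which gives \eqref{eq:uniform}.

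If $k_d^2\ge4k_p$, then $k_0=0$ and $k_d-\lambda\ge\lambda$, with equality only when $k_d^2=4k_p$. Almost everywhere,
\[
\tfrac{d}{dt}|\sigma|\le-(k_d-\lambda)|\sigma|+|\eta|,\qquad \dot d\le-\lambda d+|\sigma|.
\]
The convolution of $e^{-\lambda t}$ and $e^{-(k_d-\lambda)t}$ is at most $CE(t)$, so integrating these inequalities in turn gives \eqref{eq:uniform}. In both cases, the estimate and completeness exclude escape in finite time.
\end{proof}

The target's acceleration enters \eqref{eq:corrected} only through the summand $P_{x_\T}^xa_\T$ of $Dw/dt$. Omitting it amounts to a disturbance of norm $|a_\T|$. The resulting acceleration-free law satisfies
\[
\limsup_{t\to\infty}\,(d+|\tv|)\le C\limsup_{t\to\infty}|a_\T|,
\]
whatever the speed of the target.

\section{Leader-follower Formation Controller}\label{sec:formation}

We use the virtual targets of \cite{shukla}. Let $x_L$ be a $C^2$ leader in $\HH^n$ with velocity $v_L$. Follower $i$ is assigned a distance $r_i>0$ and a unit vector field $q_i$ that is parallel along the leader's path. Its virtual target is
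\begin{equation}\label{eq:virtual}
x_i^*=\exp_{x_L}(r_iq_i)=\cosh(r_i)\,x_L+\sinh(r_i)\,q_i.
\end{equation}
Parallelism means that $\dot q_i=\langle v_L,q_i\rangle x_L$. Thus $x_i^*$ is $C^2$ and, as observed in \cite{shukla},
\begin{equation}\label{eq:vspeed}
|\dot x_i^*|^2=\cosh^2(r_i)|v_L|^2-\sinh^2(r_i)\langle v_L,q_i\rangle^2.
\end{equation}

\begin{corollary}\label{cor:formation}
Let each follower obey \eqref{eq:agent}, with target \eqref{eq:virtual}.
\begin{enumerate}[(i)]
\item If $|v_L|=O(m)$ for a speed profile satisfying \eqref{eq:cubic}, then \eqref{eq:controller} tracks every virtual target. If $|v_L|=O(\sqrt t)$, all errors are $O(E(t))$.
\item Let the leader traverse a geodesic with smooth, positive, nondecreasing speed $s$, and suppose that $q_i$ is not tangent to this geodesic. Then \eqref{eq:controller} tracks $x_i^*$ if and only if $\int_0^\infty s^{-2}dt=\infty$.
\item Under \eqref{eq:corrected}, each follower satisfies \eqref{eq:uniform} for every leader, with $C$ independent of the leader and the offsets.
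\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{Part 1:} By \eqref{eq:vspeed}, $|\dot x_i^*|\le\cosh(r_i)|v_L|$. Apply Theorem~\ref{thm:speed}(i), and Theorem~\ref{thm:acc}(i) with $b\equiv\infty$.

\textbf{Part 2:} After an isometry, $x_L=(\cosh\phi,\sinh\phi,0)$ with $\dot\phi=s$. Then $q_i=(\alpha\sinh\phi,\alpha\cosh\phi,\mathbf p)$, where $\alpha\in\mathbb R$ and $\mathbf p\in\mathbb R^{n-1}\setminus\{0\}$ are constant. By \eqref{eq:virtual}, $x_i^*$ traverses a hypercycle whose width satisfies $\sinh\rho=|\mathbf p|\sinh r_i$, with speed $s\cosh\rho$. Theorem~\ref{thm:acc}(i) gives sufficiency, and Proposition~\ref{prop:hyper} gives necessity.

\textbf{Part 3:} Apply Theorem~\ref{thm:corrected} to each $x_i^*$.
\end{proof}

\section{Analytical Examples}\label{sec:examples}

The following examples are consequences of the results above and involve no simulation.

\subsection{Target-tracking with a Single Agent}

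Table~\ref{tab:limits} lists special cases of Theorem~\ref{thm:acc}. Whenever the listed condition holds, the speed is polynomially bounded, so the errors are $O(E(t))$. An explicit target that is not tracked, for any gains, is \eqref{eq:hypercycle} with $\phi=t+t^2/2$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Only constraint on the target & All targets tracked iff\\
\hline
$|v_\T|\le(1+t)^\alpha$ & $\alpha\le1/2$\\
$|v_\T|\le(1+t)^{1/2}\log^\alpha(2+t)$ & $\alpha\le1/2$\\
$|a_\T|\le(1+t)^\alpha$ & $\alpha\le1$\\
$|a_\T|\le(1+t)\log^\alpha(2+t)$ & $\alpha\le1$\\
\hline
\end{tabular}
\caption{Limits of controller \eqref{eq:controller} on $\HH^n$, for $n\ge2$ and $\alpha\ge0$}
\label{tab:limits}
\end{table}

Without monotonicity, the integral test cannot replace \eqref{eq:cubic}. Take a speed profile with $m=1$ on $[k,k+1/k]$ for every integer $k\ge4$, and $m(t)\ge t$ outside the intervals $[k-1/k,k+2/k]$. Then $\int m^{-2}dt=\infty$. However, $\ell_j=O(1/t_j)$, so $\sum\ell_j^3$ converges by comparison with $\int^\infty t^{-2}dt$. Some target with this profile is therefore not tracked.

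In the other direction, suppose that a target's speed is uniformly bounded on disjoint intervals of durations $k^{-1/3}$, $k\ge1$. Applying Lemma~\ref{lem:diss} to a fixed fraction of each interval shows that the target is tracked, however fast it moves in between.

\subsection{Multi-agent Formation on $\HH^2$}

As in \cite{shukla}, place three virtual targets at equal angles and distance $0.8$ from the leader, and take $k_p=k_d=4$. Let
\[
x_L=(\cosh\phi,\sinh\phi,0),\qquad \phi=t+t^2/2,
\]
with the first offset pointing along the motion. The first virtual target has unit acceleration, so \eqref{eq:controller} tracks it with errors $O((1+t)e^{-2t})$. The other two move on hypercycles with speed proportional to $1+t$. Each of their followers fails to converge from a nonempty open set of initial states. Under \eqref{eq:corrected}, all three followers converge from every initial state, with errors $O((1+t)e^{-2t})$.

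\section{Conclusion}\label{sec:conc}

For the controller of \cite{shukla} on Hadamard manifolds of pinched negative curvature and dimension at least two, the series \eqref{eq:cubic} decides which speed profiles guarantee tracking. On $\HH^n$, a single integral decides the same question for nondecreasing bounds on speed and acceleration. When that integral diverges and the speed is polynomially bounded, the errors decay at the Euclidean rate. The failures are caused by rotation of the line of sight, and feeding back the curvature term removes them on every Hadamard manifold, for single agents and hence for formations on $\HH^n$.

We have proved necessity of the acceleration criterion only on $\HH^n$ and only for monotone bounds. The analysis also assumes exact state measurements and unrestricted control inputs. Variable curvature, irregular acceleration bounds, and actuator limits are natural next questions.

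\section*{Tool use}
This manuscript was written by an AI system. No proof relies on numerical computation.

\begin{thebibliography}{99}

\bibitem{bullo}
F.~Bullo and R.~M. Murray, ``Tracking for fully actuated mechanical systems: A geometric framework,'' \emph{Automatica}, vol.~35, no.~1, pp.~17--34, 1999.

\bibitem{wu}
D.~Wu, B.~Yi, and A.~Rantzer, ``Stability analysis of trajectories on manifolds with applications to observer and controller design,'' arXiv:2306.12256, 2023.

\bibitem{welde}
J.~Welde and V.~Kumar, ``Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds,'' arXiv:2403.04900, 2024.

\bibitem{kirchhoff}
J.~Kirchhoff and T.~Berger, ``Towards funnel control on Riemannian manifolds,'' arXiv:2611.13838, 2026.

\bibitem{ahn2023}
H.~Ahn, J.~Byeon, S.-Y. Ha, and J.~Yoon, ``Asymptotic tracking of a point cloud moving on Riemannian manifolds,'' \emph{SIAM J. Control Optim.}, vol.~61, no.~4, pp.~2379--2406, 2023.

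\bibitem{ahn2021}
H.~Ahn, S.-Y. Ha, H.~Park, and W.~Shim, ``Emergent behaviors of Cucker--Smale flocks on the hyperboloid,'' \emph{J. Math. Phys.}, vol.~62, no.~8, 2021.

\bibitem{ahn2026}
H.~Ahn and W.~Shim, ``Logarithmic velocity alignment on Riemannian manifolds,'' arXiv:2608.23195, 2026.

\bibitem{li2025}
X.~Li, Y.~Wu, and L.~Ru, ``Rendezvous analysis and control design for multiple mobile agents with preserved network connectivity on hyperboloid,'' \emph{Automatica}, vol.~171, art.~111965, 2025.

\bibitem{shukla}
A.~Shukla, S.~Shaha, K.~Rajeevsarathy, and A.~Sen, ``Tracking of a moving target on a hyperboloid and its extension to leader-follower formation controller,'' arXiv:2611.09261, 2026.

\bibitem{smith}
R.~A. Smith, ``Asymptotic stability of $x''+a(t)x'+x=0$,'' \emph{Quart. J. Math. Oxford}, vol.~12, pp.~123--126, 1961.

\bibitem{pucci}
P.~Pucci and J.~Serrin, ``Asymptotic stability for intermittently controlled nonlinear oscillators,'' \emph{SIAM J. Math. Anal.}, vol.~25, no.~3, pp.~815--835, 1994.

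\bibitem{abg}
S.~Alexander, R.~Bishop, and R.~Ghrist, ``Total curvature and simple pursuit on domains of curvature bounded above,'' \emph{Geom. Dedicata}, vol.~149, pp.~275--290, 2010.

\bibitem{slotine}
J.-J.~E. Slotine and W.~Li, ``On the adaptive control of robot manipulators,'' \emph{Int. J. Robotics Research}, vol.~6, no.~3, pp.~49--59, 1987.

\bibitem{lee}
J.~M. Lee, \emph{Introduction to Riemannian Manifolds}, 2nd~ed. Springer, 2018.

\end{thebibliography}

\end{document}
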